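# The Quantum Coding Transition at High Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic qudit chain prepared in a pure state can hide quantum information from noise at its boundary. We ask whether a hot chain can do the same, and what sets its threshold. We study a Haar-random brickwork circuit at any fixed local dimension $q$, with depolarizing noise of strength $p$ on the first site. The encoded qudit starts on that site, and every other qudit starts in a state whose entropy lies $\epsilon$ below the maximum. We prove that a semi-infinite chain has a coding phase if and only if $\epsilon>0$, and we solve the transition in the limit $\epsilon\to0$ for the circuit-averaged von Neumann mutual information. The threshold obeys $p_c\ln(1/p_c)\sim 2q^2\epsilon/(q^2+1)$, the point at which the noise produces entropy as fast as the butterfly front collects negentropy from the initial state. The late-time mutual information tends to $2(1-p/p_c)_+$. In the same limit, a classical ruin problem determines the dependence on time, on pre-scrambling depth and on system size $L\gtrsim1/p$. At small fixed $\epsilon$, noise that exceeds the threshold by a fixed fraction destroys the information completely, unless the pre-scrambling depth grows linearly with the duration of the noise. We also obtain the high-temperature thresholds for heralded erasures and for storage at a finite rate.

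## I. Introduction

Chaotic dynamics can act as an encoder. It spreads the state of one qudit over many others, after which damage to a few of them can be undone [1]. The other qudits are usually taken to start in a pure state, and their purity matters: recovery must move the entropy of the errors somewhere, and clean degrees of freedom supply the room [2,3]. A system without cooling or feedback has only the purity it was prepared with. If its interactions are local, most of that purity is also far from the noise.

Lovas, Agrawal and Vijay [4] introduced a minimal model of such passive protection, a random circuit with noise at one end. They found a *coding transition* in the noise strength, below which part of an encoded qudit survives. They also argued that a noiseless "pre-scrambling" stage of logarithmic depth protects the qudit even against strong noise, until the whole chain thermalizes. Their evidence is an annealed average of the second Rényi mutual information, together with Clifford simulations. Their chain starts in a pure product state.

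Here we ask what remains of this phenomenon when the chain is hot. Is some minimum purity required, and what fixes the threshold? At high temperature, it turns out, the von Neumann mutual information of the Haar circuit can be computed without replicas and without a large local dimension.

Related coding transitions have been analyzed for global random encoders [5] and, through annealed Rényi quantities, for circuits of finite depth [6]. Bannister et al. [7] computed an annealed Frobenius distance between evolving states, treating both mixed initial states and weak boundary noise. Rigorous guarantees for shallow random encoders [8,9] concern noise applied after the encoding, with pure ancillas. The closest physical idea is due to Jonay, Huse and Nahum [10] and Couch et al. [11]. They argued that near maximal entropy the butterfly velocity controls both entanglement growth and the transport of information. Our threshold turns this expectation into a theorem about a noisy memory. We know of no earlier derivation of the threshold or order parameter for the von Neumann mutual information in the model of Ref. [4], in any regime at finite $q$.

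### A. Summary of Results

We keep the gates and noise of Ref. [4], and prepare every qudit except the encoded one in a state $\omega$ with *negentropy*
$$\epsilon=\ln q-S(\omega),$$
where $S(\omega)$ is in nats. If $\omega$ is a thermal state of an on-site Hamiltonian, $\epsilon$ vanishes as the inverse square of the temperature. The mutual information $I$ between the chain and a reference qudit is measured in units of $\ln q$, so $I=2$ means perfect recovery. We prove the following for every fixed $q\ge2$.

1. **Any purity suffices.** A semi-infinite chain retains information forever at some $p>0$ if and only if $\epsilon>0$.

2. **The transition is solvable as $\epsilon\to0$.** In this limit the threshold and the late-time mutual information obey
$$p_c\ln\frac1{p_c}\sim\frac{2q^2}{q^2+1}\,\epsilon,\qquad \langle I\rangle\to2\Big(1-\frac p{p_c}\Big)_+ .\tag{1}$$
For qubits with small polarization $\mu$, the threshold is $p_c\ln(1/p_c)\sim\frac45\mu^2$.

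3. **The mutual information is a ruin probability.** The operator front collects negentropy at a steady rate, and each error spends $\ln(1/p)$ of it. As $\epsilon\to0$, $\langle I\rangle/2$ becomes the probability that this account is never overdrawn.

4. **Logarithmic pre-scrambling fails in a hot chain.** At small fixed $\epsilon$, and a fixed fraction above threshold, the required depth is linear in the duration of the noise. For strong noise, linear depth is necessary for qubits with any polarization up to $80\%$.

The logarithm in Eq. (1) is absent from the averaged purity, in which each noisy step enters with weight $(1-p)^2$. Our proofs use only second moments of the gates, but apply them to selected sets of error histories. We build on the known operator-spreading random walk [12,13] and on decoupling with smoothing [14,15]. The main additional step is to cut the state of the environment into single excursions of the operator front, as one does with error events of convolutional codes [16]. The link between streaming codes and buffer overflow is also classical [17].

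Sec. II introduces the model and two general bounds on $\langle I\rangle$. Sec. III presents the transition. Sec. IV treats pre-scrambling, finite size and finite rate, and Sec. V discusses the limitations of the results. The longer proofs are in the appendices.

## II. Error Histories and the Operator Front

### A. Setup

The chain $A$ has an even number $L$ of qudits. A timestep $U_t$ applies independent Haar-random gates on the bonds $(1,2),(3,4),\dots$ and then on the bonds $(2,3),(4,5),\dots$. There are $t_{\rm scr}\ge0$ noiseless timesteps. They are followed by $T$ timesteps, after each of which site 1 undergoes the channel
$$\rho\mapsto(1-p)\rho+p\,\pi\,\mathrm{tr}\rho,\qquad \pi=\mathbb 1/q .$$
We write $t_f=t_{\rm scr}+T$. The initial state is $\phi\otimes\Omega$, where $\phi$ is a maximally entangled state of site 1 and a reference $R$, and $\Omega=\omega^{\otimes(L-1)}$. We let $I$ be the final mutual information of $A$ and $R$, and $\langle\cdot\rangle$ the average over gates.

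For $L>2t_f$ the law of $I$ does not depend on $L$. We call this the semi-infinite chain. For it, with $t_{\rm scr}=0$, we define
$$I_\infty(p)=\lim_{T\to\infty}\langle I\rangle,\qquad p_c(\omega)=\sup\{p:I_\infty(p)>0\}.$$
The limit exists by data processing.

Three facts are used repeatedly.

* **Convexity and continuity.** We have $I=1-S(R|A)$. The conditional entropy is concave and lies in $[-1,1]$. It differs by at most $C\|\rho-\rho'\|_1^{1/2}$ between two states, with $C$ depending only on $q$ [18].
* **Monotonicity.** Adding depolarizing noise on site 1, or depolarizing $\omega$, cannot increase $\langle I\rangle$. Such noise is a mixture of single-site unitaries. Each can be absorbed into the next Haar gate or acts on the final state, so the claim follows from convexity.
* **The Hájek–Rényi inequality** [19]. For independent centered variables $\zeta_i$ and nondecreasing $s_n>0$,
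$$\mathbb P\big[\exists n:|\zeta_1+\dots+\zeta_n|\ge s_n\big]\le\sum_n\mathrm{Var}(\zeta_n)/s_n^2 .\tag{2}$$

Let $w_a$ be the eigenvalues of $\omega$. Draw labels $a_2,\dots,a_L$ independently with these probabilities, and put
$$\Sigma_x=\sum_{i=2}^x\ln(qw_{a_i}).$$
Each term has mean $\epsilon$. Its variance is at most $C\epsilon$, because $z\ln^2z\le C(z\ln z-z+1)$ on $[0,q]$.

### B. Averaging over the Gates

The noise applies a generalized Pauli operator $W_{e_t}$ to site 1 at time $t$. An *error*, $e_t\ne0$, occurs with probability $\tilde p=(1-q^{-2})p$. A history $e$ has probability $P(e)$ and evolves the chain by
$$K_e=W_{e_{t_f}}U_{t_f}\cdots W_{e_1}U_1 .$$
The overlap of two histories is built backwards in time:
$$K_e^\dagger K_{e'}=\mathcal T_1\cdots\mathcal T_{t_f}(\mathbb 1),\qquad \mathcal T_t(M)=U_t^\dagger W_{e_t}^\dagger MW_{e_t'}U_t .$$

For a non-identity two-site Pauli string $W$, a Haar gate twirls $W\otimes W^\dagger$ into the uniform average of $W'\otimes W'^\dagger$ over all non-identity strings $W'$. Induction on the layers gives
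$$\langle M\otimes M^\dagger\rangle=\mathbb E_{e,e'}[W\otimes W^\dagger],\qquad M=K_e^\dagger K_{e'} ,\tag{3}$$
where $W$ is the final state of the following Markov chain on strings. Start from the identity. At each time $t$, in decreasing order, multiply site 1 by $W_{e_t}^\dagger W_{e'_t}$, ignoring phases. We call this a *kick* if $e_t\ne e'_t$. Then apply the two layers in reverse order, each gate replacing a non-identity pair by a uniformly random non-identity pair.

We call a non-identity string *alive*. Eq. (3) remains true if we take the traceless part of the operator at specified times, and discard the realizations that are not alive at those times.

Let $X$ be the rightmost non-identity site, with $X=0$ for the identity. Let $Y$ be the left end of the bond that contains $X$ in the next layer to be applied. For this purpose we add idle bonds $(0,1)$ and $(L,L+1)$ to the even layers, and set $Y=0$ for the identity. Thus $X\in\{Y,Y+1\}$. At the times of the kicks, and at the end, $Y=0$ exactly when $X\le1$. Put
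$$v_B=\frac{q^2-1}{q^2+1},\qquad v=2v_B .$$
These are the butterfly velocities per layer and per timestep [12,13].

**Lemma 1.**

(a) Given the trajectory of $X$, the letters on sites $1,\dots,X-1$ are uniform, and independent of each other and of the letter on site $X$.

(b) Kicks do not change $Y$. For a living string, a layer sends $Y\to Y+1$ with probability $q^2/(q^2+1)$ and $Y\to Y-1$ otherwise, except that $0\to1$ and $L\to L-1$.

(c) After $u$ timesteps, for any histories and any integer $y\ge vu+1$,
$$\mathbb P_{e,e'}(X>y)\le2u\,e^{-(y-1-vu)^2/4u}.$$

*Proof.* A gate to the left of $X$ preserves the uniform distribution, and so does a kick when $X\ge2$. A kick with $X\le1$ leaves $X\le1$. The gate containing $X$ outputs a uniform non-identity pair. Its right letter is nontrivial with probability $(q^4-q^2)/(q^4-1)$, and in that case its left letter is uniform. This proves (a) and (b).

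For (c), consider the last visit of $Y$ to $0$. The final value of $Y$ is at most one plus the sum of the subsequent steps of an unconstrained biased walk. Apply Hoeffding's inequality to each of the $2u$ possible sums. ∎

Define $\theta(\lambda)=(q^2e^{-\lambda}+e^{\lambda})/(q^2+1)$. By (b), one layer acting on a living string satisfies
$$\mathbb E[e^{-\lambda Y'}|Y]\le\theta e^{-\lambda Y}+(e^\lambda-\theta)e^{-\lambda L}.\tag{4}$$
For $0<\lambda\le\ln q$ we have $e^{-\lambda}\le\theta<1$, and $(e^\lambda-\theta)/(1-\theta)$ is bounded. We also use
$$-2\ln\theta(\lambda)=v\lambda+O(\lambda^2),\qquad\theta_0:=\theta(\ln q)=\frac{2q}{q^2+1}\le\frac45 .$$

### C. Recovery and Loss of the Encoded Qudit

The next two lemmas hold for any Pauli noise on site 1 that is independent between timesteps and absent up to time $t_{\rm scr}$. Their constants depend only on $q$. Both are proved in Appendix A.

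The first says that a set of histories is correctable if, at every time, its size is small compared with the exponential of the negentropy behind the front. Choose an integer $m\ge1$ and checkpoints $t_j=\min(t_{\rm scr}+jm,t_f)$ for $j=0,\dots,J$, ending at $t_J=t_f$. For a set $\mathcal G$ of histories, let $\mathcal G_j$ be the set of their restrictions to times up to $t_j$.

**Lemma 2 (recovery).** Let $0<\lambda<\epsilon$ and $b>0$. Define
$$Z_j=e^{b}\big(\theta(\lambda)^{2t_{j-1}}+e^{-\lambda L}\big)\sum_{e\in\mathcal G_j}\sum_{e'}P(e')\,e^{2\lambda m\,k(e,e')},$$
where $e'$ runs over all histories up to $t_j$ and $k(e,e')$ counts the kicks. Then
$$\langle I\rangle\ge2P(\mathcal G)-\frac{C\epsilon}{(\epsilon-\lambda)b}-C\Big(\sum_{j=1}^J\sqrt{Z_j}\Big)^{1/2}.$$

The second says that a set of histories destroys the information if it is too spread out for the negentropy behind the front. For a set $\mathcal B$ of histories of the first $u$ timesteps, put
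$$\Delta_{\mathcal B}=\sum_{e\in\mathcal B}P(e)K_e\big[(\phi-\pi\otimes\pi)\otimes\Omega\big]K_e^\dagger,$$
$$Q(\mathcal B)=\sum_{e,e'\in\mathcal B}P(e)P(e')\,\mathbb P_{e,e'}(X\le1).$$

**Lemma 3 (loss).** For every integer $1\le y\le L$ and every real $\kappa$,
$$\langle\|\Delta_{\mathcal B}\|_1\rangle\le q\sqrt{e^\kappa Q(\mathcal B)}+P(\mathcal B)\Big[2\,\mathbb P(\Sigma_y>\kappa)+8\max_e\mathbb P_{0,e}(X>y)^{1/2}\Big].\tag{5}$$
If $\mathcal B_1,\mathcal B_2,\dots$ are disjoint events, each determined by some time $u_n\le t_f$, then
$$\langle I\rangle\le2\Big(1-\sum_nP(\mathcal B_n)\Big)+C\Big(\sum_n\langle\|\Delta_{\mathcal B_n}\|_1\rangle\Big)^{1/2}.\tag{6}$$

## III. The Coding Transition at High Temperature

### A. Mutual Information as a Ruin Probability

A rare error at an unknown time carries entropy $\Lambda=\ln(1/p)$, to leading order. By time $t$ the front has passed over the negentropy
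$$B(t)=\epsilon\min(vt,L).$$
The ratio of the entropy production rate to the supply rate is the *load*
$$r=\frac{\tilde p\Lambda}{v\epsilon}=\frac{q^2+1}{2q^2}\,\frac{p\ln(1/p)}{\epsilon}.$$
Let $N(t)$ count the errors up to time $t$, and define
$$\Psi(a)=\mathbb P\big[\Lambda N(t)\le aB(t)\text{ for all }t\le t_f\big].$$
This is the survival probability of an insurer with steady income and claims of fixed size.

Fix $0<\delta<1$ and $r_0>1$. Our two main theorems assume
$$0<p<p_0,\qquad 1/r_0\le r\le r_0,\qquad pL\ge1/r_0,\tag{H}$$
where $p_0=p_0(q,\delta,r_0)>0$ is sufficiently small. Under (H), $\epsilon$ is of order $p\Lambda$, so the chain is hot.

**Theorem 1.** Under (H), for all $t_{\rm scr},T\ge0$,
$$2\Psi(1-\delta)-\delta\le\langle I\rangle\le2\Psi(1+\delta)+\delta .$$

In the thermodynamic limit the additive errors disappear on both sides of the transition, at fixed temperature and noise strength.

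**Theorem 2.** Assume (H).

(a) If $\tilde p\Lambda T\le(1-\delta)B(t_f)$, then
$$2-\langle I\rangle\le \frac{C}{p\min(t_{\rm scr},L)},\qquad C=C(q,\delta,r_0).$$

(b) If $\tilde p\Lambda T\ge(1+\delta)B(t_f)$, then $\langle I\rangle\to0$ as $T,L\to\infty$ with $p$ and $\omega$ fixed, uniformly in $t_{\rm scr}$.

Both theorems are proved in Appendix B. Since they use only second moments, they also hold for random Clifford gates on qubits.

### B. The Nature of the Phase Transition

Let $p\to0$ with $r$ fixed. Suppose that $\tilde pT\to\tau\in(0,\infty)$, that $\tilde pt_{\rm scr}\to\tau_0<\infty$, and that $\epsilon L/\Lambda\to\ell\in(0,\infty]$ with $\ell$ not an integer. The errors converge to a Poisson process $\mathsf N$ of rate one. Letting $\delta\to0$ in Theorem 1 gives
$$\langle I\rangle\to2\,\mathbb P\Big[\mathsf N(s)\le\min\Big(\frac{\tau_0+s}{r},\,\ell\Big)\text{ for all }s\le\tau\Big].\tag{7}$$
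Takács's ballot theorem [20] states that, given $\mathsf N(\tau)=n$, the event that $r\mathsf N(s)\le s$ for all $s\le\tau$ has probability $(1-rn/\tau)_+$. Without pre-scrambling, Eq. (7) therefore becomes
$$\langle I\rangle\to2\sum_{0\le n\le\ell}e^{-\tau}\frac{\tau^n}{n!}\Big(1-\frac{rn}{\tau}\Big)_+ .\tag{8}$$

**Corollary 1.** We have $p_c(\omega)>0$ if and only if $\omega\ne\pi$. As $\epsilon\to0$,
$$\frac{p_c\ln(1/p_c)}{\epsilon}\to\frac{2q^2}{q^2+1},\qquad\sup_{p}\big|I_\infty(p)-2(1-p/p_c)_+\big|\to0 .$$

*Proof.* Fix $r$ and let $p\to0$. Since $\langle I\rangle$ decreases with $T$, Eq. (8) with $\ell=\infty$ and $\tau\to\infty$ gives $\limsup I_\infty\le2(1-r)_+$.

Suppose $r<1-\delta$. By Eq. (2), the inequality defining $\Psi(1-\delta)$ fails after time $\tau/\tilde p$ with probability $O(1/\tau)$, uniformly in $p$. Hence $\Psi(1-\delta)$ at infinite time tends to $1-r/(1-\delta)$. Theorem 1 is uniform in $T$, so $I_\infty\to2(1-r)_+$.

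For small $\epsilon$, $I_\infty$ is thus positive at load $1-\delta$. It is exactly zero at load $1+\delta$, by Theorem 2(b). Monotonicity in $p$ shows that the load at $p_c$ tends to one. At fixed $p/p_c$ the load then tends to $p/p_c$. The convergence of $I_\infty$ is uniform because it is monotone and its limit is continuous.

Finally, any $\omega\ne\pi$ can be depolarized to a state $\omega'$ with arbitrarily small positive negentropy. Monotonicity gives $p_c(\omega)\ge p_c(\omega')>0$, and also $p_c(\pi)\le p_c(\omega')\to0$. ∎

Let $\mathcal I(r,\tau)$ be the right side of Eq. (8) for $\ell=\infty$. The central limit theorem gives
$$\lim_{\tau\to\infty}\sqrt\tau\;\mathcal I\big(1+z/\sqrt\tau,\tau\big)=2\,\mathbb E\,(G-z)_+ ,\tag{9}$$
where $G$ is a standard Gaussian. At criticality, $\mathcal I\sim\sqrt{2/(\pi\tau)}$. In the scaling form $\tau^{-\beta/\nu}F(\tau^{1/\nu}(r-1))$ of Ref. [4], the limiting function has $\beta=1$ and $\nu=2$. These exponents refer to the limit $\epsilon\to0$ taken first.

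### C. Heralded Erasures

The simulations in Ref. [4] replace site 1 by $\pi$ with probability $p$ at each timestep, and average $I$ over the pattern of erasures. Let $p_c^{\rm er}$ be the corresponding threshold of the semi-infinite chain. The time of an erasure is known, so it costs $2\ln q$ in place of $\Lambda$. The same balance then holds.

**Theorem 3.** As $\epsilon\to0$, $\;p_c^{\rm er}\sim v_B\,\epsilon/\ln q$.

For qubits, the threshold is asymptotically $3/5$ of the negentropy per site, measured in bits. The proof is in Appendix C.

## IV. Pre-scrambling, Finite Size and Finite Rate

### A. The Required Depth of Pre-scrambling

In a semi-infinite chain, the two conditions of Theorem 2 compare $rT$ with $t_{\rm scr}+T$. Assume (H). For $r\le1-\delta$, any diverging depth gives perfect protection, uniformly in $T$. For $r>1+\delta$, as $T\to\infty$,
$$\langle I\rangle\to\begin{cases}0,& t_{\rm scr}\le\big(\tfrac r{1+\delta}-1\big)T,\\[2pt] 2,& t_{\rm scr}\ge\big(\tfrac r{1-\delta}-1\big)T.\end{cases}\tag{10}$$
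By monotonicity, the loss persists at every larger $p$. Pre-scrambling gives the front a head start, and a deficit that grows linearly in time requires a linear head start.

The failure of logarithmic depth is not confined to small $\epsilon$.

**Theorem 4.** Consider the semi-infinite chain with $(1-p)^2\le1/(q^2+1)$ and
$$0<\epsilon<\epsilon_q:=\frac1{v_B}\ln\frac{q^2+1}{2q}.$$
Then $\langle I\rangle\to0$ as $T\to\infty$, provided that $\limsup t_{\rm scr}/T<\epsilon_q/\epsilon-1$.

The proof is in Appendix C. For qubits $\epsilon_2\approx0.372$, which covers polarizations up to $80\%$. For general $q$ we have $\epsilon_q>\ln(q/2)$, so one bit of initial entropy per site is enough.

### B. Finite Chains and Extensive Information

In a finite chain the supply stops at $\epsilon L$. Assume (H), and let either $r\le1-\delta$ with $t_{\rm scr}\to\infty$, or $t_{\rm scr}\ge L/v$. As $L\to\infty$, Theorem 2 shows that $\langle I\rangle$ falls from $2$ to $0$ within a factor $1\pm\delta$ of the time
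$$T=\frac{\epsilon L}{\tilde p\ln(1/p)}.\tag{11}$$
This locates, at high temperature, the late-time transition described in Ref. [4].

A hot chain can also store an extensive amount of information. Entangle each site of a fixed periodic set with its own reference. Let the set contain site 1 and have density $c_R<1$, and prepare the remaining sites in $\omega$.

**Corollary 2.** Replace $\epsilon$ by $(1-c_R)\epsilon$ in $r$ and $B$, and assume (H), with $p_0$ now depending also on the periodic set. Under the condition of Theorem 2(a), the whole register can be recovered with average fidelity tending to one as $t_{\rm scr},L\to\infty$. Under the condition of Theorem 2(b), the average mutual information of $A$ with the reference of site 1 tends to zero as $T,L\to\infty$.

*Proof.* The logical sites enter Appendices A and B as sites in the state $\pi$, which contribute zero to $\Sigma_x$. Thus $\Sigma_x$ has mean $(1-c_R)\epsilon x+O(\epsilon)$ and variance $O(\epsilon x)$, and the estimates are unchanged up to constants. Tracing out the other references gives the second claim.

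For the first, Eqs. (A2) and (A4) do not involve the dimension of $R$. In their notation,
$$\|\varrho-\pi_R\otimes\xi\|_1\le\|\Pi(\varrho-\pi_R\otimes\xi)\|_1+2\sqrt{1-\mathrm{tr}\,\Pi\varrho},$$
because $\mathrm{tr}\,\Pi\xi=\mathrm{tr}\,\Pi\varrho$. The proof of Theorem 2(a) shows that the average of the right side tends to zero. The references therefore decouple from the environment, and Uhlmann's theorem provides the recovery [14]. ∎

## V. Summary and Discussion

Passive protection against boundary noise survives at any nonzero negentropy. At high temperature its threshold is a balance of two rates, the entropy produced by the noise and the negentropy collected by the butterfly front. The fluctuations of the same balance determine the mutual information.

The exact formulas are limits as $\epsilon\to0$. At fixed small $\epsilon$ we prove that both phases exist, and we locate the transition up to a relative error that vanishes with $\epsilon$. We do not prove that Eq. (9) describes the immediate neighborhood of $p_c$ at fixed $\epsilon$. For depolarizing noise we expect corrections of order $1/\ln(1/p)$, so Theorem 3 is probably the better target for simulations.

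Our results do not determine the threshold or the required pre-scrambling depth for a pure initial state. The estimate $\beta/\nu\approx0.34$ of Ref. [4] differs from our value $1/2$, which suggests a crossover as the temperature goes to zero. Whether recovery can be made efficient up to $r=1$ is also open.

## Appendix A: The Recovery and Loss Bounds

### 1. One-sided decoupling

Ordinary decoupling applies when recovery almost always succeeds. We need a version for a success probability strictly between zero and one.

**Lemma 4.** Let $RAH$ be in a pure state with $\rho_R=\pi$. Let $\Pi$ be a projector on $H$, let $\xi$ be a state on $H$, and put $\eta=\|\Pi(\rho_{RH}-\pi\otimes\xi)\|_1$. Then
$$I\ge2\,\mathrm{tr}\,\Pi\rho_H-C\sqrt\eta .$$

*Proof.* Put $\Delta=\rho_{RH}-\pi\otimes\rho_H$. Tracing out $R$ gives $\|\Pi(\rho_H-\xi)\|_1\le\eta$, so $\|\Pi\Delta\|_1\le2\eta$. Hence the Hermitian operator $\mathcal E=\Delta-\Pi^\perp\Delta\Pi^\perp$ has $\|\mathcal E\|_1\le4\eta$.

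Averaging over the $q^2$ Pauli operators on $R$ shows that $|\mathcal E|\le q^2\pi\otimes\mathrm{tr}_R|\mathcal E|$. Therefore
$$\rho':=\rho_{RH}-\mathcal E+q^2\pi\otimes\mathrm{tr}_R|\mathcal E|\ \ge\ \rho_{RH},\qquad\|\rho'-\rho_{RH}\|_1\le C\eta .$$
By construction $\rho'=\pi\otimes\xi'+\Pi^\perp\Delta\Pi^\perp$ for some $\xi'\ge0$, so $\rho'\Pi=\pi\otimes\xi'\Pi$. Taking inverses on supports, the Schur complement inequality gives
$$\rho'\ge\rho'\Pi(\Pi\rho'\Pi)^{-1}\Pi\rho'=\pi\otimes\xi'\Pi(\Pi\xi'\Pi)^{-1}\Pi\xi' .$$
The right side has trace at least $\mathrm{tr}\,\Pi\rho'\ge\mathrm{tr}\,\Pi\rho_H$.

After normalization, $\rho'$ is therefore a mixture in which a product state, with $S(R|H)=1$, has weight $w\ge\mathrm{tr}\,\Pi\rho_H-C\eta$. The rest has $S(R|H)\ge-1$, so concavity gives $S(R|H)\ge2w-1$. The lemma follows from continuity and the identity $I=1+S(R|H)$. ∎

### 2. Proof of Lemma 2

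Purify $\Omega$ by a system $F$, and the noise by a register $E$ that stores the history. Identify $RF$ with a copy of $A$, and put $\rho_0=\pi\otimes\Omega$. Up to a full transpose, which preserves entropies, the final state of $RFE$ is
$$\varrho=\sum_{e,e'}\sqrt{P(e)P(e')}\;\sqrt{\rho_0}\,K_e^\dagger K_{e'}\sqrt{\rho_0}\otimes|e\rangle\langle e'| .$$

*Cutting at checkpoints.* Let $\mathcal S_0=\mathcal T_1\cdots\mathcal T_{t_0}$, and for $j\ge1$ let $\mathcal S_j=\mathcal T_{t_{j-1}+1}\cdots\mathcal T_{t_j}$. Let $\mathcal P$ take the traceless part of an operator. Separate the identity component at $t_0$. In the remainder, separate it at $t_1$, and so on. This gives
$$K_e^\dagger K_{e'}=\sum_{j=0}^Jc_jM_j,$$
where $M_0=\mathbb 1$, $c_J=1$, and
$$M_j=\mathcal S_0\mathcal P\mathcal S_1\cdots\mathcal P\mathcal S_j(\mathbb 1),\qquad c_j=q^{-L}\,\mathrm{tr}\,\mathcal S_{j+1}\cdots\mathcal S_J(\mathbb 1).$$
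The operator $M_j$ depends only on the errors up to $t_j$. The number $c_j(e,e')$ depends only on the later errors, and as a matrix it is a Gram matrix with unit diagonal. Since $P$ is a product measure,
$$\varrho=\pi\otimes\xi+\sum_{j=1}^J\big(\sqrt{\sigma_j}\,\mathsf M_j\sqrt{\sigma_j}\big)\otimes\chi_j .\tag{A1}$$
Here $\mathsf M_j=\sum M_j\otimes|e\rangle\langle e'|$ and $\sigma_j=\rho_0\otimes\sum P(e)|e\rangle\langle e|$ involve histories up to $t_j$. Each $\chi_j$ is a *normalized state* of the later errors, and $\xi=\Omega\otimes\chi_0$. The later errors will therefore contribute nothing to the trace norm of a term.

*The projector.* Let $\Pi_F$ project onto the eigenvectors of $\Omega$ for which $\Sigma_x\ge\lambda(x-1)-b$ for all $x$. Put $\Pi=\Pi_F\otimes\Pi_{\mathcal G}$ and $\Pi_j=\Pi_F\otimes\Pi_{\mathcal G_j}$. By Eq. (2),
$$\mathrm{tr}\,\Pi\varrho=P(\mathcal G)\,\mathrm{tr}\,\Pi_F\Omega\ge P(\mathcal G)-\frac{C\epsilon}{(\epsilon-\lambda)b}.\tag{A2}$$
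We have $\Pi=\Pi\Pi_j$, and $\Pi_j$ commutes with $\sigma_j$. By Hölder's inequality, $\Pi$ times the $j$th term of Eq. (A1) has trace norm at most $\|\Pi_j\mathsf M_j\sqrt{\sigma_j}\|_2$. Moreover,
$$\|\Pi_j\mathsf M_j\sqrt{\sigma_j}\|_2^2=\sum_{e\in\mathcal G_j}\sum_{e'}P(e')\,\mathrm{tr}\big(\Pi_FM_j\rho_0M_j^\dagger\big).$$

*Averaging.* By Eq. (3), the average of the last trace is the expectation of $\mathrm{tr}(\Pi_FW\rho_0W^\dagger)$ on the event $\mathcal A$ that the string is alive at $t_0,\dots,t_{j-1}$. By Lemma 1(a), the sites to the left of $X$ become maximally mixed. In the maximally mixed state, the event $\Sigma_x\ge s$ has probability at most $e^{-s}$. Keeping only the condition at $x=X-1$ in $\Pi_F$, we obtain
$$\big\langle\mathrm{tr}(\Pi_FM_j\rho_0M_j^\dagger)\big\rangle\le e^{b+2\lambda}\,\mathbb E_{e,e'}[e^{-\lambda Y};\mathcal A].\tag{A3}$$
For $X\le2$ we have used the trivial bound $1$ on the trace.

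Now follow $f=\mathbb E[e^{-\lambda Y};\text{alive at the checkpoints so far}]$ from time $t_{j-1}$, where $f\le1$, down to time $0$. Put $c_L=(e^\lambda-\theta)e^{-\lambda L}$.

During pre-scrambling, and between consecutive checkpoints with no kick, the string stays alive. By Eq. (4), each layer then sends $f$ to at most $\theta f+c_L$. There are at most $2mk$ other layers. Each of them sends $f$ to at most $f+c_L\le e^\lambda(\theta f+c_L)$. Hence
$$\mathbb E_{e,e'}[e^{-\lambda Y};\mathcal A]\le Ce^{2\lambda mk}\big(\theta^{2t_{j-1}}+e^{-\lambda L}\big).$$
Combining these bounds gives
$$\big\langle\|\Pi(\varrho-\pi\otimes\xi)\|_1\big\rangle\le C\sum_j\sqrt{Z_j}.\tag{A4}$$
Lemma 2 follows from Eqs. (A2) and (A4), Lemma 4 and Jensen's inequality. ∎

### 3. Proof of Lemma 3

Put $D=\phi-\pi\otimes\pi$. It is a difference of two states, with $\mathrm{tr}_1D=0$ and $\mathrm{tr}D^2\le1$.

*Removing the purity ahead of the front.* Replacing $K_e$ by $V_e=K_0^\dagger K_e$ does not change the trace norm of $\Delta_{\mathcal B}$. Let $V_e^y$ be the part of the Pauli expansion of $V_e$ supported on sites $1,\dots,y$. It is a normalized partial trace of a unitary, so $\|V_e^y\|\le1$. This truncation is familiar from Lieb–Robinson theory [21].

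For *any* fixed state $\rho$, Eq. (3) gives
$$\big\langle\|(V_e-V_e^y)\sqrt\rho\|_2^2\big\rangle=\mathbb P_{0,e}(X>y).$$
Consequently
$$\big\langle\|V_e\rho V_e^\dagger-V_e^y\rho V_e^{y\dagger}\|_1\big\rangle\le2\,\mathbb P_{0,e}(X>y)^{1/2}.$$
After truncation, the state of the sites beyond $y$ is a tensor factor that does not affect the trace norm. We replace it by the maximally mixed state and then undo the truncation. The total cost is the last term of Eq. (5).

*The remaining sites.* Let $\Omega'$ be the part of $\omega^{\otimes(y-1)}$ on which $\Sigma_y\le\kappa$. Discarding the rest costs at most $2P(\mathcal B)\,\mathbb P(\Sigma_y>\kappa)$. We are left with the initial operator
$$\Xi=D\otimes\Omega'\otimes\pi^{\otimes(L-y)},\qquad\mathrm{tr}\,\Xi^2\le e^\kappa q^{1-L}.$$
Bounding the trace norm by the Hilbert–Schmidt norm and using Eq. (3),
$$\Big\langle\Big\|\sum_{e\in\mathcal B}P(e)K_e\Xi K_e^\dagger\Big\|_1^2\Big\rangle\le q^{L+1}\sum_{e,e'\in\mathcal B}P(e)P(e')\,\mathbb E_{e,e'}\mathrm{tr}(\Xi W\Xi W^\dagger).$$
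If $X\ge2$, the letter on site 1 is uniform, and the average vanishes because $\mathrm{tr}_1D=0$. Otherwise the trace is at most $\mathrm{tr}\,\Xi^2$. The right side is thus at most $q^2e^\kappa Q(\mathcal B)$, which proves Eq. (5).

*The mutual information.* The evolution after time $u_n$ is a channel on $A$, and cannot increase $\|\Delta_{\mathcal B_n}\|_1$. The final state is therefore within $\sum_n\|\Delta_{\mathcal B_n}\|_1$ of a mixture in which a product state $\pi\otimes\rho_A$ has weight $\sum_nP(\mathcal B_n)$. Convexity and continuity give Eq. (6). ∎

## Appendix B: Proof of Theorems 1 and 2

Constants depend only on $q,\delta,r_0$, and $o(1)$ refers to $p\to0$, uniformly under (H). Recall that $\epsilon\asymp p\Lambda$. Write $B_0=B(t_{\rm scr})$.

### 1. Reduction to bounded $T/L$

Choose a constant integer $\gamma$ with $\tilde p\gamma L\ge\max(4\epsilon L/\Lambda,\,16/\delta)$. For $T\ge\gamma L$, Chebyshev's inequality gives $\Psi(1\pm\delta)\le\delta/4$. The lower bound of Theorem 1 is then trivial. The upper bound follows by data processing from the case $T=\gamma L$, which we prove below with additive error $o(1)$.

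The hypothesis of Theorem 2(a) implies $T\le\gamma L$. In Theorem 2(b), shortening a longer evolution to $T=\gamma L$ preserves the hypothesis and can only increase $I$. We therefore assume $T\le\gamma L$. Then
$$p\,(t-t_{\rm scr})\le CB(t)/\Lambda\qquad(t_{\rm scr}\le t\le t_f).\tag{B1}$$

### 2. The lower bound

We show that
$$\langle I\rangle\ge2\Psi(1-\delta)-C/B_0 .\tag{B2}$$
We may assume $B_0\ge1$. In Lemma 2, let $\mathcal G$ be the event defining $\Psi(1-\delta)$, and take
$$\lambda=(1-\delta/8)\epsilon,\qquad m=\lceil1/\epsilon\rceil,\qquad b=\delta B_0/8 .$$
For small $p$ we have $2\lambda m\le4$, and
$$\theta^{2t_{j-1}}+e^{-\lambda L}\le Ce^{-(1-\delta/4)B(t_j)} .$$

The number of kicks is at most $N_e+N_{e'}$, the total number of errors in the two histories up to $t_j$. We have
$$\sum_{e'}P(e')e^{4N_{e'}}\le e^{Cp(t_j-t_0)}.$$
On $\mathcal G_j$ we have $p^{-N_e}\le e^{(1-\delta)B(t_j)}$, so
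$$\sum_{e\in\mathcal G_j}e^{4N_e}\le e^{(1-\delta)B(t_j)}\sum_e(pe^4)^{N_e}\le e^{(1-\delta)B(t_j)+Cp(t_j-t_0)} .$$
Together with Eq. (B1), this gives
$$Z_j\le C\exp\big[(-5\delta/8+C/\Lambda)B(t_j)\big]\le Ce^{-\delta B(t_j)/2}.$$

While $vt_j\le L$, $B(t_j)$ increases by at least one at each checkpoint, except possibly the last. There are at most $\epsilon T+1\le C\epsilon L$ further checkpoints, and at those $B(t_j)=\epsilon L$. Hence $\sum_j\sqrt{Z_j}\le Ce^{-\delta B_0/8}$, and Lemma 2 gives Eq. (B2).

### 3. The collision estimate

Suppose that every history in $\mathcal B$ has at least $n$ errors by time $u$, where $t_{\rm scr}<u\le t_f$. We show that
$$Q(\mathcal B)\le C\,p^n\,e^{25p(u-t_{\rm scr})}\big(1+p^{-1/2}\theta_0^{2t_{\rm scr}}\big).\tag{B3}$$

Give each error in $e$ or $e'$ an extra weight $p^{-1/2}$. Then $Q(\mathcal B)$ is at most $p^n$ times the total weight, over all pairs of histories, of ending with $X\le1$. At each noisy time, the pairs with $e_t=e_t'$ have weight at most $1+p$. The kicks have weight at most $3\sqrt p$, and all pairs together have weight at most $1+3\sqrt p$.

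Let $d$ be the weight of the identity string. Let $f$ be the weight of the living strings, each counted with the factor $q^{-Y}$. We need to bound the final value of $d+f$.

A string can be born or die only through a kick at $Y=0$. For the layers, use Eq. (4) with $\lambda=\ln q$. Its additive term contributes at most $q^{1-L}(1+3\sqrt p)^T$ per layer. This is at most $p^2$, because $T\le\gamma L$ and $L\ge1/(r_0p)$. A noisy timestep therefore gives
$$d'\le(1+p)d+3\sqrt p\,f,$$
$$f'\le\theta_0^2\big[(1+3\sqrt p)f+3\sqrt p\,d\big]+2p^2 .$$
Since $\theta_0^2\le0.64$, for small $p$ the quantity $1+d+12\sqrt p\,f$ grows by at most a factor $1+25p$ per timestep. It starts at $2$. Pre-scrambling then leaves $d$ unchanged and replaces $f$ by at most $\theta_0^{2t_{\rm scr}}f+5p^2$. This proves Eq. (B3).

Suppose in addition that $(1+\delta)B(u)\le\Lambda n$. In Eq. (5) take
$$y=\min\big(L,\lfloor(1+\delta/4)vu\rfloor\big),\qquad\kappa=(1-\delta/4)\Lambda n .$$
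Then $\epsilon y\le(1-3\delta/8)\Lambda n$, so Chebyshev's inequality gives $\mathbb P(\Sigma_y>\kappa)\le C/(\Lambda n)$. Lemma 1(c) bounds the probability of $X>y$, which is zero if $y=L$. By Eq. (B1), $p(u-t_{\rm scr})\le Cn$. For small $p$ we conclude that
$$\langle\|\Delta_{\mathcal B}\|_1\rangle\le Cp^{\delta n/16}\big(1+p^{-1/2}\theta_0^{2t_{\rm scr}}\big)^{1/2}+CP(\mathcal B)\Big[\frac1{\Lambda n}+e^{-cu}\Big].\tag{B4}$$

### 4. Proof of Theorem 1

Switch off the noise during the first $t_*=\lceil\sqrt\Lambda/\epsilon\rceil$ timesteps. This changes the law of the history by at most $pt_*=o(1)$ in total variation, so it changes $\langle I\rangle$ and $\Psi$ by $o(1)$. If no noisy steps remain there is nothing to prove. We may therefore assume $t_{\rm scr}\ge t_*$. Then $B_0\ge c\sqrt\Lambda$, and Eq. (B2) gives the lower bound.

For the upper bound, let $\mathcal B_n$ be the event that the inequality $\Lambda N(t)\le(1+\delta)B(t)$ first fails at the $n$th error. These events are disjoint, and their probabilities sum to $1-\Psi(1+\delta)$.

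Let $u_n$ be the last time $t\le t_f$ with $(1+\delta)B(t)<\Lambda n$. If $\mathcal B_n$ is nonempty, it is determined by time $u_n>t_{\rm scr}$, and $N(u_n)\ge n$ on it. Also $p^{-1/2}\theta_0^{2t_*}\le1$. Summing Eq. (B4) over $n$ gives
$$\sum_n\langle\|\Delta_{\mathcal B_n}\|_1\rangle\le C\big(p^{\delta/16}+\Lambda^{-1}+e^{-ct_*}\big)=o(1).$$
Eq. (6) completes the proof. ∎

### 5. Proof of Theorem 2

(a) By concavity of $B$, the hypothesis implies $\tilde p\Lambda t\le(1-\delta)B(t_{\rm scr}+t)$ for all $0\le t\le T$. The event defining $\Psi(1-\delta/2)$ can therefore fail only if, for some $t$,
$$\Lambda\big[N(t_{\rm scr}+t)-\tilde pt\big]>\tfrac\delta2B(t_{\rm scr}+t)\ge\tfrac\delta4\big(B_0+\tilde p\Lambda t\big).$$
By Eq. (2), this has probability at most $C\Lambda/B_0$. Apply Eq. (B2) with $\delta/2$, and use $B_0/\Lambda\ge c\,p\min(t_{\rm scr},L)$.

(b) Take $n=\lceil\tilde pT(1+\delta/2)/(1+\delta)\rceil$ and $\mathcal B=\{N(t_f)\ge n\}$. As $T\to\infty$, we have $P(\mathcal B)\to1$ and $n\to\infty$. Since $(1+\delta/2)B(t_f)\le\Lambda n$, Eq. (B4) applies with $\delta/2$ and $u=t_f$. Its right side tends to zero, and Eq. (6) gives the claim. ∎

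## Appendix C: Erasures and Strong Noise

Both proofs concern the semi-infinite chain. We let $L\to\infty$ first, which removes the terms $e^{-\lambda L}$.

### 1. Proof of Theorem 3

For a fixed erasure pattern, the errors are independent and uniform over the $q^2$ Pauli operators at the erasure times. Lemmas 2 and 3 therefore apply to each pattern. Let $N(t)$ now count erasures. Fix $0<\delta<1$ and take $\epsilon$ small. By monotonicity it suffices to treat $2p\ln q=(1\mp\delta)v\epsilon$.

*Survival.* Let $2p\ln q=(1-\delta)v\epsilon$. Consider the patterns that have no erasure up to time $t_0$ and satisfy $2N(t)\ln q\le(1-\delta/2)v\epsilon t$ for all $t$. By the law of large numbers, they have positive probability for every $t_0$.

For such a pattern, apply Lemma 2 with $t_{\rm scr}=t_0$. Let $\mathcal G$ contain all histories compatible with the pattern, and take
$$m=1,\qquad\lambda=(1-\delta/16)\epsilon,\qquad b=\delta v\epsilon t_0/16 .$$
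Then $|\mathcal G_j|=q^{2N(t_j)}$ and $k\le N(t_j)$, so
$$Z_j\le C\exp\big[b+2(\ln q+\lambda)N(t_j)-(1-\delta/8)v\epsilon t_j\big]\le Ce^{-\delta v\epsilon t_j/4}.$$
For large $t_0$, the average of $I$ over gates is at least $1$ on these patterns, uniformly in $T$. Hence $I_\infty>0$.

*Loss.* Let $2p\ln q=(1+\delta)v\epsilon$, and let $Q$ refer to all histories compatible with a pattern. Average $q^{2N(T)}Q$ over patterns. Each timestep then has weight $1-p$ for no erasure, and weight $p$ for each of the $q^2$ values of $e_t'-e_t$. With $d$ and $f$ as in Appendix B,
$$d'\le d+pf,\qquad f'\le\theta_0^2\big[(1+q^2p)f+q^2p\,d\big].$$
For small $p$, the quantity $d+4pf$ grows by at most a factor $1+3q^2p^2$ per timestep. Thus
$$\mathbb E\big[q^{2N(T)}Q\big]\le e^{3q^2p^2T}/(4p).$$

With probability tending to one, $2N(T)\ln q\ge(1+3\delta/4)v\epsilon T$. In Eq. (5) take $y=\lfloor(1+\delta/4)vT\rfloor$ and $\kappa=(1+\delta/2)v\epsilon T$. The expectation of $e^\kappa Q$ restricted to those patterns is at most
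$$\frac1{4p}\exp\big[(-\delta v\epsilon/4+3q^2p^2)T\big].$$
This tends to zero as $T\to\infty$, because $p^2=O(\epsilon^2)$. The other terms of Eq. (5) tend to zero by Chebyshev's inequality and Lemma 1(c). Eq. (6) gives $I_\infty=0$. ∎

### 2. Proof of Theorem 4

Let $\mathcal B$ contain all histories, and put $s=2/(q^2+1)$. For two independent histories, $e_t=e'_t$ with probability
$$q^{-2}+(1-q^{-2})(1-p)^2\le s .$$
Each nonzero difference has probability at most $q^{-2}\le s$.

Follow $\mathbb E\,q^{-Y}$, now including the identity string. From $Y=0$, the string is the identity after the noise with probability at most $s$. Otherwise the two layers give $\mathbb E\,q^{-Y}=\theta_0/q=s$. One noisy timestep from $Y=0$ therefore yields at most
$$s+(1-s)s=\theta_0^2 .$$
From $Y>0$ the factor is at most $\theta_0^2$, by Eq. (4). Pre-scrambling does not increase $\mathbb E\,q^{-Y}$. Hence $Q(\mathcal B)\le\theta_0^{2T}=e^{-v\epsilon_qT}$.

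In Eq. (5) take $y=\lfloor(1+\delta)vt_f\rfloor$ and $\kappa=(1+2\delta)v\epsilon t_f$. Since $\limsup\epsilon t_f/T<\epsilon_q$, all three terms tend to zero when $\delta$ is small enough. Eq. (6) gives $\langle I\rangle\to0$. ∎
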